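# Cliques Maximize a Bank's Convex Risk in Financial Networks with Exposure Limits and Exchangeable Shocks

Claude

*Autonomous unpublished manuscript*

We determine the worst network in the Eisenberg–Noe model with bankruptcy costs when only limits on single exposures and on total interbank assets are known. The total limit is an integer multiple $d$ of the single limit and is small enough to make clearing a contraction. For every bounded exchangeable distribution of normalized shocks, a clique of $d+1$ banks maximizes the expectation of every increasing convex function of a bank's loss. More generally, it maximizes the joint losses of any $d+1$ banks in the increasing directionally convex order. For independent shocks ranked by likelihood ratio, the same holds for the $d+1$ weakest banks. When shocks are independent given a common factor and identically distributed outside a small set of target banks, we obtain each target's exact worst-case expected shortfall. Under a further monotone-density condition, we obtain the exact worst-case default probability and risk capital. Finally, for one target, fixed interbank assets and independent shocks satisfying regularity conditions, network uncertainty moves the default probability in large systems by order exactly $1/d$.

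*Key words*: Risk quantification; Financial network; Large exposures; Stochastic orders; Information uncertainty

## 1. Introduction

A bank's solvency depends on its debtors, on their debtors, and so on. Eisenberg and Noe (2001) showed how to compute the resulting losses from the matrix of interbank obligations. Supervisors seldom observe that matrix, but they do know rules that it obeys. Under the Basel standard, an exposure must be reported when it reaches 10% of the lender's Tier 1 capital and may not exceed 25% (BCBS 2014). How much contagion can a network produce while staying below such a threshold?

Ahn, Chen and Kim (2023) approach network uncertainty by computing the probability that *some* admissible network brings down a target bank. Their mixed-integer program thus selects a new network for each shock realization. An actual network is in place before the shock arrives. Their Remark 2 formulates the corresponding problem, maximizing the default probability over fixed networks, and sets it aside as computationally intractable. They also find numerically that large-exposure information is effective, and they leave open the analysis of the gap between true and worst-case probabilities.

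The closest work on fixed networks is Hu et al. (2024). They give an algorithm for finding the network with the worst expected losses given aggregate assets and liabilities, and they find that it is sparse and links correlated banks. Analytical comparisons have been more restricted. Acemoglu et al. (2015) identify the ring as the least stable regular network for particular shock patterns, and Acemoglu et al. (2016) rank networks through small-shock expansions. Capponi et al. (2016) compare liability matrices by majorization.

Other work provides bounds. Glasserman and Young (2015) bound contagion without knowing the topology. Banerjee and Feinstein (2022) bound expected payments in a given network by making the shocks comonotonic. In a symmetric system, neither bound improves as the exposure limit tightens. Calafiore et al. (2026) study the worst shock for a known network.

This paper solves the fixed-network problem under exposure limits for broad classes of shocks. Throughout, shocks are bounded, and a bank's interbank assets are at most $d$ times the single-exposure limit (Assumption 1). The contributions are as follows.

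1. **An explicit worst network.** For exchangeable shocks, the joint losses of any $d+1$ banks are largest, in the increasing directionally convex order, when those banks lend only to one another, at the limit. The optimizer depends on neither the shock distribution, the loss function nor the size of the system. For independent shocks ranked by likelihood ratio, the conclusion holds for the $d+1$ weakest banks (Theorem 1).

2. **Worst-case default probabilities and risk capital.** In a factor model with identically distributed non-target shocks and enough non-target banks, one explicit network maximizes the expected shortfall of every target. If the targets' shock densities are bounded and nonincreasing over the range that contagion can reach, it also solves the default probability and capital problems exactly (Theorem 2 and Corollary 2).

3. **Information sensitivity.** For one target, fixed interbank assets and independent shocks satisfying regularity conditions, the unobserved network changes the default probability by $O(1/d)$, uniformly in the number of banks. This order is attained. In contrast, the scenario-by-scenario bound converges in large systems to a value that does not depend on $d$ (Theorem 3).

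The proofs draw on the random-walk view of contagion in Glasserman and Young (2015), the rearrangement idea of Lorentz (1953), and two-point symmetrization (Baernstein and Taylor 1976). Cliques are also extremal for ferromagnetic partition functions (Sah et al. 2020), though we do not use that result or its method. To our knowledge, the two lemmas in Section 3 are new.

Section 2 states the problem, and Section 3 develops the two lemmas. Sections 4 and 5 treat losses, default probabilities and capital. Section 6 gives examples, including two that mark the limits of the main theorem. Section 7 concludes, and the supplement contains the proofs.

## 2. Problem Formulation

Vector inequalities, minima ($\wedge$) and positive parts are taken entrywise, and $\mathbf z_C$ is the restriction of $\mathbf z$ to $C$. "Increasing" means nondecreasing. We write $Y\le_{\rm icx}Y'$ if $\mathsf E\psi(Y)\le\mathsf E\psi(Y')$ for all increasing convex $\psi$.

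A continuous function $\Psi$ on $\mathbb R^k$ is *increasing directionally convex* (idcx) if it is increasing and each increment $\Psi(\mathbf x+h\mathbf e^i)-\Psi(\mathbf x)$, $h>0$, is increasing in $\mathbf x$. Any increasing convex function of a nonnegative linear combination is idcx. See Shaked and Shanthikumar (2007) for these orders.

### 2.1. The Model and Basic Assumptions

We use the model of Glasserman and Young (2015) and Ahn et al. (2023). Bank $i\in\{1,\dots,n\}$ owes $\bar p_{ij}$ to bank $j$. It has total liabilities $\bar p_i>0$, including external ones, and net worth $w_i$. Its external assets suffer a shock $X_i$. Bankruptcy costs multiply any shortfall by $1+\eta$, where $\eta\ge0$, and creditors are paid pro rata.

Define the normalized shocks and exposures
$$
Z_i=\frac{(1+\eta)(X_i-w_i)}{\bar p_i},\qquad M_{ij}=\frac{(1+\eta)\bar p_{ji}}{\bar p_i}.
$$
Row $i$ of $\mathbf M$ lists the loans made by bank $i$. Let the *loss rate* $r_i$ be the fraction of its liabilities that bank $i$ fails to pay. The clearing equation is $\mathbf r=\mathbf 1\wedge(\mathbf Z+\mathbf M\mathbf r)^+$. Total liabilities and net worths stay fixed as the network varies.

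**Assumption 1.** *(a) For some $\gamma>0$ and integer $1\le d\le n-1$ with $\theta:=d\gamma<1$, the network belongs to*
$$
\mathcal M=\Big\{\mathbf M:\ M_{ii}=0,\ \ 0\le M_{ij}\le\gamma,\ \ \sum_jM_{ij}\le\theta\ \text{ for all } i,j\Big\}.
$$
*(b) The vector $\mathbf Z$ is bounded, and $Z_i\le1-\theta$ for all $i$.*

For instance, let $\eta=0$, and let capital and interbank assets be 4% and 20% of liabilities. A limit of 25% of capital gives $d=20$. The absence of reportable exposures gives $d=50$.

Condition (b) keeps bankruptcy costs from exhausting a bank's assets, as does Assumption 1(d) of Ahn et al. (2023). Clearing then reduces to
$$
\mathbf r=(\mathbf Z+\mathbf M\mathbf r)^+. \tag{1}
$$
The right side is a contraction in the maximum norm. Iterating from zero shows that the unique solution lies in $[0,1]^n$ and is increasing and convex in $\mathbf Z$.

**Remark 1.** External liabilities are nonnegative when $\sum_i\bar p_iM_{ij}\le(1+\eta)\bar p_j$ for all $j$. We do not impose this condition. Our upper bounds therefore hold for all bank sizes, and "exact" refers to $\mathcal M$. The extremal networks below satisfy the condition if, for example, sizes are equal, $\theta+\gamma\le1+\eta$, and banks not used in the construction make no interbank loans.

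### 2.2. The Main Problem

We seek the network in $\mathcal M$ that maximizes a given risk functional of $\mathbf r$. For a target set $\mathcal T$, let $P_{\mathbf M}$ be the probability that $r_i>0$ for some $i\in\mathcal T$. The fixed-network and scenario-wise worst cases satisfy
$$
\sup_{\mathbf M\in\mathcal M}P_{\mathbf M}\ \le\ \overline P:=\mathsf P(\text{some }\mathbf M\in\mathcal M\text{ makes a target default}). \tag{2}
$$
The right side is the criterion of Ahn et al. (2023), applied to $\mathcal M$. Their own uncertainty set fixes liability totals and reported entries, without capping unreported entries. Our object is the left side.

## 3. Shock Propagation

Put $\kappa=\gamma/(1+\gamma)$ and $\lambda=(d+1)\kappa<1$. Call $\boldsymbol\alpha\in[0,1]^n$ a *portfolio* if $\sum_j\alpha_j\le d+1$, and set $y(\boldsymbol\alpha)=\gamma\boldsymbol\alpha^\top\mathbf r$. Bank $i$ has the portfolio $\boldsymbol\alpha^i$ with $\alpha^i_i=1$ and $\alpha^i_j=M_{ij}/\gamma$ for $j\neq i$. With $y_i=y(\boldsymbol\alpha^i)$, equation (1) reads $r_i=(Z_i+y_i-\gamma r_i)^+$, or equivalently
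$$
r_i=\frac{(Z_i+y_i)^+}{1+\gamma}. \tag{3}
$$

A set $C$ of $d+1$ banks is a *clique* if $M_{ij}=\gamma$ for all distinct $i,j\in C$. Its members can then hold no other interbank assets. They share a common value $y_i=y_C$, the unique root of the strictly decreasing function
$$
h_C(v)=\kappa\sum_{j\in C}(Z_j+v)^+-v.
$$
If $S_k$ is the sum of the $k$ largest entries of $\mathbf Z_C$, then
$$
y_C=\max_{0\le k\le d+1}\frac{\gamma S_k}{1-\gamma(k-1)},\qquad \mathbf r^C:=\frac{(\mathbf Z_C+y_C\mathbf 1)^+}{1+\gamma}. \tag{4}
$$
We use (4) to define $y_C$ and $\mathbf r^C$ for every set of $d+1$ banks. Thus $\mathbf r_C$ contains their actual loss rates, and $\mathbf r^C$ contains the rates they would have as a clique.

For each portfolio $\boldsymbol\alpha$, fix a distribution $\pi_{\boldsymbol\alpha}$ on sets of size $d+1$ that includes each $j$ with probability at least $\alpha_j$. To obtain one, raise the entries of $\boldsymbol\alpha$ within $[0,1]$ until they sum to $d+1$, and write the result as a convex combination of indicator vectors.

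The *search from $\boldsymbol\alpha$* draws $N_1\sim\pi_{\boldsymbol\alpha}$. For $t\ge1$, it picks $j_t$ uniformly from $N_t$ and then draws $N_{t+1}\sim\pi_{\boldsymbol\alpha^{j_t}}$. It also draws an independent horizon $G$, equal to $t$ with probability $(1-\lambda)\lambda^{t-1}$. Its law $\mathsf Q$ does not depend on the shocks. For $v\ge0$, let
$$
\tau(v)=G\wedge\inf\{t:Z_{j_t}+v\le0\}.
$$

**Lemma 1.** *Under Assumption 1, for every shock realization, every portfolio $\boldsymbol\alpha$ and every increasing $\omega:[0,\infty)\to[0,\infty)$,*
$$
\int_0^{y(\boldsymbol\alpha)}\omega(v)\,dv\ \le\ \int_0^\infty\omega(v)\,\mathsf Q\big(y_{N_{\tau(v)}}>v\big)\,dv .
$$

Losses in any network are thus bounded by an average of clique losses. The difficulty is that the selected clique depends on the shocks. The second lemma shows that this selection confers no advantage.

**Lemma 2.** *Let $\boldsymbol\xi\in\mathbb R^n$ be bounded and exchangeable. Fix distinct indices $j_1,\dots,j_m$ and sets $C,N_1,\dots,N_{m+1}$ of size $d+1$, with $j_t\in N_t$ for $t\le m$. Let $\tau$ be the first $t$ with $\xi_{j_t}\le0$, or $m+1$ if there is none. Let $W=W(\boldsymbol\xi_C)\ge0$ and $\chi:\mathbb R_+^{d+1}\to\mathbb R$ be increasing Borel functions, with $\chi$ symmetric, and write $\chi_N=\chi(\boldsymbol\xi_N^+)$. Then*
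$$
\mathsf E[W\chi_{N_\tau}]\le\mathsf E[W\chi_C].
$$

The weight $W$ need not be symmetric. This is what allows us to treat joint losses and unequal banks.

## 4. Robust Quantification of Losses and Default Probabilities

### 4.1. Main Result

We write $Z_1\ge_{\rm lr}\dots\ge_{\rm lr}Z_{d+1}$ if these variables have densities with respect to a common measure such that $f_k(x)f_l(x')\le f_k(x')f_l(x)$ whenever $k<l$ and $x<x'$.

**Theorem 1.** *Let Assumption 1 hold, together with one of the following conditions.*

*(i) $\mathbf Z$ is exchangeable, and $C$ is any set of $d+1$ banks.*

*(ii) The $Z_j$ are independent, $C=\{1,\dots,d+1\}$, $Z_1\ge_{\rm lr}\dots\ge_{\rm lr}Z_{d+1}$, and $Z_j\le_{\rm icx}Z_{d+1}$ for $j\notin C$.*

*Then, for every $\mathbf M\in\mathcal M$, every idcx function $\Psi$ on $\mathbb R^{2(d+1)}$ and every portfolio $\boldsymbol\alpha$,*
$$
\mathsf E\,\Psi(\mathbf Z_C,\mathbf r_C)\le\mathsf E\,\Psi(\mathbf Z_C,\mathbf r^C), \tag{5}
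$$
$$
\boldsymbol\alpha^\top\mathbf r\ \le_{\rm icx}\ \mathbf 1^\top\mathbf r^C. \tag{6}
$$
*Both bounds are attained when $C$ is a clique and $\boldsymbol\alpha$ is its indicator.*

The competing networks may be directed, weighted and arbitrarily large. Evaluating the worst case requires only sorting $d+1$ numbers for each shock sample.

Condition (i) allows positive and negative dependence. It covers symmetric factor models and shocks to a uniformly chosen set of banks. Condition (ii) holds when the ratios $X_i/\bar p_i$ are i.i.d. with a log-concave density and banks are numbered by increasing $w_i/\bar p_i$. In that case (6) says that the worst portfolio consists of the least capitalized banks, arranged in a clique.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) If $\mathbf Z$ is exchangeable, every $r_i$ is dominated in $\le_{\rm icx}$ by the loss rate of a clique member. If also $d+1$ divides $n$, a partition into cliques maximizes $\sum_i\mathsf E\psi_i(r_i)$ over $\mathcal M$ for all increasing convex $\psi_i$.*

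*(b) If the $Z_j$ are independent and $Z_j\le_{\rm icx}Z'$ for a bounded $Z'\le1-\theta$, every $r_i$ is dominated in $\le_{\rm icx}$ by the loss rate of a member of a clique with i.i.d. shocks distributed as $Z'$.*

With equal sizes, the partition in (a) gives every bank the same interbank assets and liabilities. It therefore remains optimal when those totals are prescribed. This solves the worst-expected-loss problem of the type studied by Hu et al. (2024) for such symmetric systems with an exposure limit.

### 4.2. Applications to Target Banks

**Assumption 2.** *Given a common factor $V$, the $Z_j$ are independent, and those with $j\notin\mathcal T$ are identically distributed. Moreover, $n\ge(d+2)|\mathcal T|$.*

Let $\mathbf r^\circ$ solve (1) on the subnetwork $\mathcal T^{\rm c}$, and put $I_i=\sum_{j\notin\mathcal T}M_{ij}r_j^\circ$ for $i\in\mathcal T$. The total shock to target $i$, in the sense of Ahn et al. (2023), is
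$$
\Phi_i=X_i+\bar p_iI_i/(1+\eta).
$$
By uniqueness in (1), no target defaults exactly when $\mathbf r^\circ$, extended by zeros, solves the full system. This means that $Z_i+I_i\le0$ for all $i\in\mathcal T$.

Define $\mathbf M^*$ by assigning each target its own clique of $d+1$ non-target banks, with the cliques disjoint. The target lends at the limit to $d$ members of its clique. The remaining rows are arbitrary admissible rows. Write $I^*$ for a target's value of $I_i$ under $\mathbf M^*$, and $\Phi_i^*$ for its total shock.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For every $\mathbf M\in\mathcal M$ and $i\in\mathcal T$, we have $\Phi_i\le_{\rm icx}\Phi_i^*$.*

*(b) Suppose that, given $V$, each target's $Z_i$ has a density that is at most $\bar f$ and is nonincreasing on $[-u_0,\infty)$, for constants $\bar f$ and $u_0\ge0$. Then*
$$
P_{\mathbf M^*}\ \le\ \sup_{\mathbf M\in\mathcal M}P_{\mathbf M}\ \le\ P_{\mathbf M^*}+\bar f\,|\mathcal T|\,\mathsf E(I^*-u_0)^+, \tag{7}
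$$
*where*
$$
P_{\mathbf M^*}=1-\mathsf E\prod_{i\in\mathcal T}\mathsf P(Z_i+I^*\le0\mid V).
$$

*(c) If, in addition, $Z_j\le(1-\theta)u_0/\theta$ for all $j\notin\mathcal T$, then $\mathbf M^*$ maximizes $P_{\mathbf M}$ exactly.*

The error in (7) can be very small even when (c) does not apply. Fix $\theta$ and the shock laws, suppose there is no common factor, and suppose $\theta\,\mathsf E(Z_j+u_0)^+<u_0$ for non-target banks. Then the error decays exponentially in $d$ (Section EC.1.4).

### 4.3. Sensitivity to the Exposure Limit

We now fix $\theta$ and the shock laws, and set $\gamma=\theta/d$. Let $Z$ denote a non-target shock and $\bar z$ its essential supremum. Put $\bar u=\theta\bar z/(1-\theta)$, and let $\rho$ be the unique solution of $\rho=\mathsf E(Z+\theta\rho)^+$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with one target $i$ and no common factor. Suppose that $Z$ has a bounded density and $\mathsf P(Z>0)>0$. Suppose also that $H(u)=\mathsf P(Z_i+u>0)$ is convex on $[0,\bar u]$ with a Lipschitz derivative there. There are constants $K,K'>0$, independent of $n$ and $d$, such that:*

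*(a) $|P_{\mathbf M}-H(\theta\rho)|\le K/d$ for every $\mathbf M\in\mathcal M$ whose rows all sum to $\theta$.*

*(b) If $\mathsf P(Z+\theta\rho<0)>0$ and $H'(\theta\rho)>0$, then $P_{\mathbf M^*}-H(\theta\rho)\ge K'/d$.*

*(c) For every fixed $d$, the scenario-wise bound in (2) satisfies $\overline P\to H(\bar u)$ as $n\to\infty$.*

Applying (a) with $d=n-2$ shows that $H(\theta\rho)$ is the limiting default probability of the uniform complete network. Under the conditions of (b), that reconstruction understates the worst case in a large system by an amount of the order of the exposure limit. The scenario-wise criterion misses the effect of the limit, because it can build a clique from whichever banks were hit hardest.

## 5. Worst-Case Risk Capital

Let $P_{\mathbf M}(\boldsymbol\nu)$ be the targets' default probability after each $w_i$, $i\in\mathcal T$, is raised by $\nu_i\ge0$. For a tolerance $\varepsilon\in(0,1)$, the capital needed against every fixed network is
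$$
\min\Big\{\sum_{i\in\mathcal T}\nu_i:\ \boldsymbol\nu\ge\mathbf 0,\ \ \sup_{\mathbf M\in\mathcal M}P_{\mathbf M}(\boldsymbol\nu)\le\varepsilon\Big\}. \tag{8}
$$
We also consider expected shortfall, $\mathrm{ES}_\varepsilon(Y)=\min_t\{t+\mathsf E(Y-t)^+/\varepsilon\}$ (Rockafellar and Uryasev 2000).

**Corollary 2.** *Under Assumptions 1 and 2, $\max_{\mathbf M\in\mathcal M}\mathrm{ES}_\varepsilon(\Phi_i)=\mathrm{ES}_\varepsilon(\Phi_i^*)$ for every target and every $\varepsilon$. Under the conditions of Theorem 2(c), the robust constraint in (8) is equivalent to $P_{\mathbf M^*}(\boldsymbol\nu)\le\varepsilon$.*

In the latter case, (8) is a chance-constrained problem for one known network, whose losses can be sampled from (4).

## 6. Examples

In Examples 1 and 3, a bank is either *hit*, with $Z_j=z\in(0,1-\theta]$, or *safe*, with $Z_j=-\theta z/(1-\theta)$. Safe banks never default.

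**Example 1 (A closed form).** Suppose banks are hit independently with probability $q$. Corollary 1 and (4) give
$$
\max_{\mathbf M\in\mathcal M}\mathsf Er_i=qz\,\mathsf E\frac1{1-\gamma B},\qquad B\sim\mathrm{Binomial}(d,q).
$$
For fixed $\theta$, this tends to $qz/(1-\theta q)$ as $d\to\infty$. The comonotonic bound is $qz/(1-\theta)$ for every $d$. When $d=1$, the worst network is a reciprocal pair. A long directed ring gives only $qz/(1-\theta q)$ in the limit.

**Example 2 (Convexity is needed).** Let $d=1$ and $n\ge3$. Give one uniformly chosen bank the shock $z>0$ and all others $-\delta$. For small $\delta>0$, every bank in a directed ring with exposures $\gamma$ defaults. A member of a reciprocal pair defaults with probability $2/n$. Thus (5) does not extend to default indicators, in line with the fragility of rings in Acemoglu et al. (2015).

**Example 3 (The group size matters).** Let $n=6$ and $d=2$, and hit three uniformly chosen banks. Compare two triangles with a reciprocal hexagon, the two structures that Allen et al. (2012) study in a different model. If $e$ links join hit banks, then $\sum_ir_i=z(3+2e\gamma)+O(\gamma^2)$.

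The triangles give $e=3$ with probability $1/10$ and $e=1$ otherwise. The hexagon gives $e=2$ with probability $3/10$ and $e\le1$ otherwise. The expected excess of $\sum_ir_i$ over its value at $e=1$ is therefore $0.4z\gamma+O(\gamma^2)$ for the triangles and $0.6z\gamma+O(\gamma^2)$ for the hexagon. A partition into cliques maximizes the mean of the aggregate loss, but not every increasing convex function of it.

## 7. Conclusion

Under Assumption 1 and exchangeable shocks, the worst network for the convex risk of up to $d+1$ banks is the smallest group that can hold all its permitted interbank assets internally. Under the conditions of Sections 4 and 5, this replaces an optimization over networks with an explicit formula.

Three questions remain open. We do not identify the maximizer of default probabilities without a shape condition, or that of the tail of aggregate losses. For general heterogeneous independent shocks, Corollary 1(b) gives only an upper bound. It would also be useful to find the worst completion of a network that contains reported large exposures among non-target banks.

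## References

Acemoglu D, Ozdaglar A, Tahbaz-Salehi A (2015) Systemic risk and stability in financial networks. *American Economic Review* 105(2):564–608.

Acemoglu D, Ozdaglar A, Tahbaz-Salehi A (2016) Networks, shocks, and systemic risk. *The Oxford Handbook of the Economics of Networks* (Oxford University Press).

Ahn D, Chen N, Kim KK (2023) Robust risk quantification via shock propagation in financial networks. *Operations Research*, doi:10.1287/opre.2020.0722.

Allen F, Babus A, Carletti E (2012) Asset commonality, debt maturity and systemic risk. *Journal of Financial Economics* 104(3):519–534.

Baernstein A, Taylor BA (1976) Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Mathematical Journal* 43(2):245–268.

Banerjee T, Feinstein Z (2022) Pricing of debt and equity in a financial network with comonotonic endowments. *Operations Research* 70(4):2085–2100.

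BCBS (2014) *Supervisory Framework for Measuring and Controlling Large Exposures* (Bank for International Settlements).

Calafiore GC, Della Rossa M, Proskurnikov A (2026) Worst-case contagion in financial networks: MILP clearing and robust loss analysis. arXiv:2611.10607.

Capponi A, Chen PC, Yao DD (2016) Liability concentration and systemic losses in financial networks. *Operations Research* 64(5):1121–1134.

Efron B, Stein C (1981) The jackknife estimate of variance. *Annals of Statistics* 9(3):586–596.

Eisenberg L, Noe TH (2001) Systemic risk in financial systems. *Management Science* 47(2):236–249.

Glasserman P, Young HP (2015) How likely is contagion in financial networks? *Journal of Banking & Finance* 50:383–399.

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56(1):13–20.

Hu F, Mitchell D, Tompaidis S (2024) Robust financial networks. *Operations Research*, doi:10.1287/opre.2022.0272.

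Lorentz GG (1953) An inequality for rearrangements. *American Mathematical Monthly* 60(3):176–179.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk* 2(3):21–41.

Sah A, Sawhney M, Stoner D, Zhao Y (2020) A reverse Sidorenko inequality. *Inventiones Mathematicae* 221:665–711.

Shaked M, Shanthikumar JG (2007) *Stochastic Orders* (Springer).

# Supplement

## Appendix EC.1: Proofs

### EC.1.1. Proof of Lemma 1

Write $o_j(v)=\mathbf 1\{Z_j+v>0\}$ and fix $u\ge0$. By (3) and the choice of $\pi_{\boldsymbol\alpha}$,
$$
y(\boldsymbol\alpha)\le\mathsf E_{\mathsf Q}\Big[\kappa\sum_{j\in N_1}(Z_j+y_j)^+\Big].
$$
We also have
$$
(Z_j+y_j)^+\le(Z_j+u)^++\int_u^\infty o_j(v)\mathbf 1\{y_j>v\}\,dv.
$$
Since $h_N$ is decreasing and vanishes at $y_N$,
$$
h_N(u)\le h_N(u)^+=\int_u^\infty\Big(1-\kappa\sum_{j\in N}o_j(v)\Big)\mathbf 1\{y_N>v\}\,dv.
$$
Combining these bounds, and using that $j_1$ is uniform on $N_1$, gives $y(\boldsymbol\alpha)-u\le\int_u^\infty R(v)\,dv$, where
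$$
R(v)=\mathsf E_{\mathsf Q}\big[(1-\lambda o_{j_1}(v))\mathbf 1\{y_{N_1}>v\}+\lambda o_{j_1}(v)\mathbf 1\{y_{j_1}>v\}\big]\ge0.
$$
As $R\ge0$, the same integral bounds $(y(\boldsymbol\alpha)-u)^+$.

An increasing $\omega\ge0$ is almost everywhere a positive mixture of the functions $\mathbf 1_{[u,\infty)}$, $u\ge0$. Hence
$$
\int_0^{y(\boldsymbol\alpha)}\omega(v)\,dv\le\int_0^\infty\omega(v)R(v)\,dv.
$$
The second term of $R$ contributes $\lambda\,\mathsf E_{\mathsf Q}\int_0^{y_{j_1}}\omega\,o_{j_1}$. The function $\omega o_{j_1}$ is again nonnegative and increasing, so the inequality can be applied to it with the portfolio $\boldsymbol\alpha^{j_1}$.

After $t$ iterations, the remainder is at most $\lambda^t\int_0^{\max_jy_j}\omega$, which tends to zero. We obtain the upper bound
$$
\int_0^\infty\omega(v)\,\mathsf E_{\mathsf Q}\sum_{t\ge1}\lambda^{t-1}\Big(\prod_{s<t}o_{j_s}(v)\Big)(1-\lambda o_{j_t}(v))\,\mathbf 1\{y_{N_t}>v\}\,dv.
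$$
The coefficient of the $t$-th indicator is the probability that $\tau(v)=t$, given the sequence $(N_s,j_s)_{s\ge1}$. This proves the lemma. □

### EC.1.2. Proof of Lemma 2

Call $j$ *open* if $\xi_j>0$ and *closed* otherwise. Put $o_j=\mathbf 1\{\xi_j>0\}$ and $O_t=o_{j_1}\cdots o_{j_t}$, with $O_0=1$. At time $t$, the indices $j_1,\dots,j_t$ are *visited*. Define
$$
U_t=C\setminus\{j_1,\dots,j_t\},\qquad B_t=\{j_1,\dots,j_t\}\setminus C.
$$
A *patch at time $t$* is an injection $\phi:L\to B_t$ with $L\subseteq U_t$. Let $\chi^\phi$ be obtained from $\chi_C$ by changing the argument of each closed $a\in L$ from $0$ to $\xi^+_{\phi(a)}$. We use three facts.

- **(F1)** Extending a patch increases $\chi^\phi$ pointwise.
- **(F2)** Both $\mathsf E[WO_t\chi^\phi]$ and $\mathsf E[WO_t(1-o_{j_{t+1}})\chi^\phi]$ depend on a time-$t$ patch only through its domain. This follows by permuting the coordinates in $B_t$.
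- **(F3)** Let $\sigma$ exchange coordinates $a\in C$ and $b\notin C$. If $\Delta\circ\sigma=-\Delta$ and $\Delta\ge0$ on $\{\xi_a>\xi_b\}$, then $\mathsf E[W\Delta]=\frac12\mathsf E[(W-W\circ\sigma)\Delta]\ge0$.

**Step 1: Replacing a set by a patch.** Consider $\mathsf E[WA\chi_N]$, where either $A=O_t$, or $A=O_t(1-o_{j_{t+1}})$ and $j_{t+1}\in N$. Pair the indices $b\in N\setminus C$ bijectively with the indices $a\in C\setminus N$. In the second case, a pair with $b=j_{t+1}$ is left alone, and its argument is zero on $\{A=1\}$. Process the other pairs one at a time. When $(a,b)$ is processed, no other argument involves $a$ or $b$.

If neither index is visited, $A$ is invariant under their exchange. By (F3), replacing $\xi_b^+$ by $\xi_a^+$ increases the expectation.

Otherwise, use the decomposition
$$
1=o_ao_b+(1-o_b)+o_b(1-o_a).
$$
On the first part, $Ao_ao_b$ is invariant, so (F3) justifies the same replacement. On the second, the replacement is a pointwise increase. The third part contributes nothing if $a$ is visited. If $a$ is unvisited and $b$ is visited, we keep $\xi_b^+$ on the third part, which amounts to setting $\phi(a)=b$.

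Thus we may replace $\chi_N$ by $\chi^\phi$, where the domain of $\phi$ consists of the members of $U_t\setminus N$ paired with members of $B_t$. If a pair was left alone, the coordinate paired with $j_{t+1}$ is also set to zero.

Apply this to $\mathsf E[WO_m\chi_{N_{m+1}}]$. It now suffices to prove, for every patch $\phi$ at time $m$, that
$$
\sum_{t=1}^m\mathsf E[WO_{t-1}(1-o_{j_t})\chi_{N_t}]+\mathsf E[WO_m\chi^\phi]\le\mathsf E[W\chi_C]. \tag{EC.1}
$$
We use induction on $m$, simultaneously for all $W$, all sets $N_t\ni j_t$ and all patches. For $m=0$, the patch is empty and equality holds.

Let $m\ge1$. By (F1), assume that the domain $L$ of $\phi$ has size $\min(|U_m|,|B_m|)$. Put $S=U_m\setminus N_m=U_{m-1}\setminus N_m$.

**Step 2: Making $L$ and $S$ nested.** Suppose that $a\in L\setminus S$ and $a'\in S\setminus L$, and let $\sigma$ exchange them. For a function $F$, define
$$
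F^\sharp=\begin{cases}\max(F,F\circ\sigma)&\text{if }\xi_a\ge\xi_{a'},\\ \min(F,F\circ\sigma)&\text{if }\xi_a\le\xi_{a'}.\end{cases}
$$
Exchangeability and the rearrangement inequality for two numbers give $\mathsf E[WAF]\le\mathsf E[W^\sharp AF^\sharp]$ for every $\sigma$-invariant $A\ge0$. Equality holds if $F$ is invariant. All indicator weights in (EC.1) are invariant, because $a,a'\in U_m$.

The function $W^\sharp$ is nonnegative and depends only on $\boldsymbol\xi_C$. It is increasing on each of the two closed half-spaces. A segment between comparable points in different half-spaces meets their common boundary, so $W^\sharp$ is increasing everywhere.

Next, $\chi_N^\sharp=\chi_{N'}$, where $N'$ replaces $a'$ by $a$ if $a'\in N$ and $a\notin N$, and $N'=N$ otherwise. This preserves $j_t\in N_t$. It leaves $N_m$ unchanged, because $a\in N_m$.

Finally, let $\phi'$ be the patch with $a'$ in place of $a$, so that $\chi^{\phi'}=\chi^\phi\circ\sigma$. The two functions agree if $a$ and $a'$ are both open or both closed. If only $a$ is open, the two relevant arguments are $(\xi_a,0)$ for $\phi$ and $(\xi_a,\xi_{\phi(a)}^+)$ for $\phi'$. Hence $(\chi^\phi)^\sharp=\chi^{\phi'}$.

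The operation therefore produces another instance of (EC.1), with no smaller left side, the same right side, and smaller $|L\setminus S|$. Repeating it, we may assume that $S\subseteq L$ or $L\subsetneq S$. In the latter case, $|L|=|B_m|$.

**Step 3: Merging the last two terms.** Put
$$
T_1=\mathsf E[WO_{m-1}(1-o_{j_m})\chi_{N_m}],\qquad T_2=\mathsf E[WO_m\chi^\phi].
$$
We find a patch $\phi_0$ at time $m-1$ such that
$$
T_1+T_2\le\mathsf E[WO_{m-1}\chi^{\phi_0}]. \tag{EC.2}
$$
The induction hypothesis then gives (EC.1).

*Case 1: $j_m\in C$.* Here $B_m=B_{m-1}$. Apply Step 1 to $T_1$, choosing the pairing so that the resulting domain lies in $L$. This is automatic if $S\subseteq L$. If $L\subsetneq S$, pair the members of $N_m\cap B_m$ with members of $L$. By (F1) and (F2),
$$
T_1\le\mathsf E[WO_{m-1}(1-o_{j_m})\chi^\phi].
$$
So (EC.2) holds with $\phi_0=\phi$.

In the remaining cases, $b:=j_m\notin C$. For $a\in U_m$ and a function $g\ge0$, which may also depend on coordinates other than $a$ and $b$, define
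$$
\Delta[g]=o_a(1-o_b)g(\xi_a^+)-o_b(1-o_a)g(\xi_b^+).
$$
By (F3),
$$
\mathsf E[WO_{m-1}\Delta[g]]\ge0. \tag{EC.3}
$$

*Case 2: $b\notin C$ and $S\ne\emptyset$.* Both $U_m$ and $B_m$ are nonempty, so $L\ne\emptyset$. By nestedness, choose $a\in L\cap S$. By (F2), assume that $\phi(a)=b$, and let $\phi_0$ be the restriction of $\phi$ to $L\setminus\{a\}$. Let $\Gamma(x)$ be $\chi^{\phi_0}$ with coordinate $a$ set to $x$.

In Step 1, pair $b$ with $a$. As in Case 1, pair the other indices so that the resulting domain lies in $L\setminus\{a\}$. Then (F1) and (F2) give $T_1\le\mathsf E[WO_{m-1}(1-o_b)\Gamma(0)]$. Checking the four values of $(o_a,o_b)$ shows that
$$
\chi^{\phi_0}-(1-o_b)\Gamma(0)-o_b\chi^\phi=\Delta[\Gamma-\Gamma(0)].
$$
Thus (EC.3) gives (EC.2).

*Case 3: $b\notin C$ and $S=\emptyset$.* Every member of $C\setminus N_m$ is visited at time $m-1$. Step 1 pairs $b$ with one of them, say $e$, and creates no patch. It bounds $T_1$ by replacing $\chi_{N_m}$ with $\chi_C$, with coordinate $e$ set to zero. If $L=\emptyset$, (EC.2) follows with the empty patch.

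Otherwise choose $a\in L$, assume by (F2) that $\phi(a)=b$, and define $\phi_0$ as in Case 2. Let $\Gamma(x,x')$ be $\chi^{\phi_0}$ with coordinates $e$ and $a$ set to $x$ and $x'$. This function is symmetric and increasing. By monotonicity of $\chi$,
$$
T_1\le\mathsf E[WO_{m-1}(1-o_b)\Gamma(0,\xi_a^+)].
$$
With $g(x)=\Gamma(\xi_e^+,x)-\Gamma(0,x)\ge0$, the four values of $(o_a,o_b)$ give
$$
\chi^{\phi_0}-(1-o_b)\Gamma(0,\xi_a^+)-o_b\chi^\phi\ \ge\ \Delta[g]+o_b(1-o_a)\big[\Gamma(\xi_e^+,0)-\Gamma(\xi_b^+,0)\big].
$$
Multiply by $WO_{m-1}$ and take expectations. The first term on the right is nonnegative by (EC.3). The weight $O_{m-1}o_b(1-o_a)$ is invariant under exchanging $e$ and $b$, so the second is nonnegative by (F3). This proves (EC.2) and the lemma. □

### EC.1.3. Proofs of Theorem 1 and Corollary 1

**Step 1: A weighted inequality.** Let $\mathbf Z$ be exchangeable. Let $\omega(v,\mathbf Z_C)\ge0$ be a Borel function that is increasing in all its arguments. We claim that, for every portfolio,
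$$
\mathsf E\int_0^{y(\boldsymbol\alpha)}\omega(v,\mathbf Z_C)\,dv\le\mathsf E\int_0^{y_C}\omega(v,\mathbf Z_C)\,dv. \tag{EC.4}
$$
Apply Lemma 1, and then fix $v$ and an outcome of the search. A repeated index cannot be the first with $Z_{j_t}+v\le0$. We may therefore keep only the first visits before time $G$, and use $N_G$ as the terminal set.

Apply Lemma 2 with $\boldsymbol\xi=\mathbf Z+v\mathbf 1$, $W=\omega(v,\mathbf Z_C)$ and $\chi(\mathbf x)=\mathbf 1\{\kappa\mathbf 1^\top\mathbf x>v\}$. Here $\chi_N=\mathbf 1\{y_N>v\}$. Averaging over the search and integrating in $v$ proves (EC.4).

**Step 2: Directionally convex functions.** Mollification preserves the idcx property, and all variables are bounded, so we may assume that $\Psi$ is smooth. For $\mathbf x\in\mathbb R_+^C$ and $i\in C$, define
$$
F(\mathbf x)=\Psi\Big(\mathbf Z_C,\frac{(\mathbf Z_C+\mathbf x)^+}{1+\gamma}\Big),\qquad
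\omega_i(v)=\frac{\mathbf 1\{Z_i+v>0\}}{1+\gamma}\,\partial_{r_i}\Psi\Big(\mathbf Z_C,\frac{(\mathbf Z_C+v\mathbf 1)^+}{1+\gamma}\Big).
$$
Each $\omega_i$ is nonnegative and increasing in $(v,\mathbf Z_C)$. Integrate the derivative of $F(\mathbf x\wedge v\mathbf 1)$ with respect to $v$. Since the partial derivatives of $\Psi$ are increasing,
$$
F(\mathbf x)\le F(\mathbf 0)+\sum_{i\in C}\int_0^{x_i}\omega_i(v)\,dv,
$$
with equality when all $x_i$ are equal.

Take $x_i=y_i$, use (3), and apply (EC.4) to each summand. The equality case at $\mathbf x=y_C\mathbf 1$ then gives (5). For (6), apply (EC.4) to the right derivative of an increasing convex function, and note that $y_C=\gamma\mathbf 1^\top\mathbf r^C$. This proves case (i).

The same argument works after multiplying by a bounded increasing function $\ell(\mathbf Z_C)\ge0$. Hence (5) and (6) also hold for any law with such a density relative to an exchangeable law.

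**Step 3: Unequal shock laws.** An idcx function of increasing convex functions of one variable is increasing and convex in that variable. For smooth $\Psi$, its right derivative is a sum of products of nonnegative increasing functions, and the general case follows by approximation. Under independence, replacing one shock by an $\le_{\rm icx}$-larger one therefore increases $\mathsf E\Psi(\mathbf Z_C,\mathbf r_C)$ and $\mathsf E\psi(\boldsymbol\alpha^\top\mathbf r)$ for increasing convex $\psi$.

In case (ii), fix $\delta>0$ and put $g_j=\sum_{k\le j}\delta^{-k}f_k$ for $j\in C$. Let $\mu_j^\delta$ be the law with density proportional to $g_j$. Summing the likelihood-ratio inequalities shows that $g_j/g_{d+1}$ is increasing on $\{g_{d+1}>0\}$. It takes values in $[0,1]$, so it extends to a bounded nonnegative increasing function on $\mathbb R$.

Give each $j\in C$ the law $\mu_j^\delta$. The law $\mu_{d+1}^\delta$ is a mixture of laws that stochastically dominate $Z_{d+1}$. Giving it to every bank outside $C$ thus increases the left sides of (5) and (6), and leaves the right sides unchanged.

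The resulting joint law has a bounded increasing density, depending only on $\mathbf Z_C$, relative to $(\mu_{d+1}^\delta)^{\otimes n}$. Step 2 applies. As $\delta\downarrow0$, each $\mu_j^\delta$ converges in total variation to the law of $Z_j$. This proves case (ii).

Corollary 1(a) follows from (5) by choosing $C\ni i$. For part (b), first replace the shocks, one at a time, by independent copies of $Z'$. □

### EC.1.4. Proofs of Theorem 2 and Corollary 2

Condition on $V$. For a target $i$, the vector $(M_{ij}/\gamma)_{j\notin\mathcal T}$ is bounded above by a convex combination of indicators of $d$-element subsets of $\mathcal T^{\rm c}$. Extend each such subset by one non-target bank, and apply (5) to the subnetwork. Jensen's inequality gives
$$
\mathsf E[\psi(I_i)\mid V]\le\mathsf E[\psi(I^*)\mid V] \tag{EC.5}
$$
for all increasing convex $\psi$. Since $X_i$ is conditionally independent of the non-target shocks, part (a) follows.

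For (b), put $H_i(u)=\mathsf P(Z_i+u>0\mid V)$. The function
$$
\widetilde H_i(u)=H_i(u\wedge u_0)+\bar f(u-u_0)^+
$$
is increasing and convex, and $H_i(u)\le\widetilde H_i(u)\le H_i(u)+\bar f(u-u_0)^+$. Write $q_i=\mathsf E[H_i(I_i)\mid V]$ and $q_i^*=\mathsf E[H_i(I^*)\mid V]$. By (EC.5),
$$
q_i\le q_i^*+\bar f\,\mathsf E[(I^*-u_0)^+\mid V].
$$

The inequality of Harris (1960) states that two bounded functions of independent variables, both increasing or both decreasing, have nonnegative covariance. Each $1-H_i(I_i)$ is nonnegative and decreasing in the non-target shocks. Therefore
$$
\mathsf P(\text{no target defaults}\mid V)=\mathsf E\Big[\prod_i(1-H_i(I_i))\,\Big|\,V\Big]\ge\prod_i(1-q_i).
$$
Under $\mathbf M^*$ the cliques are disjoint, so this probability equals $\prod_i(1-q_i^*)$. The bound
$$
\prod_i(1-q_i^*)-\prod_i(1-q_i)\le\sum_i(q_i-q_i^*)^+
$$
now gives (7) after averaging over $V$. Under (c), every $r_j^\circ$ is at most $u_0/\theta$, so $I^*\le u_0$ and the error vanishes.

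For the decay claimed after the theorem, let $C$ be a target's clique. Then $I^*\le\theta\wedge y_C$, and so
$$
\mathsf E(I^*-u_0)^+\le\theta\,\mathsf P\Big(\frac{\lambda}{d+1}\sum_{j\in C}(Z_j+u_0)^+>u_0\Big).
$$
Since $\lambda\to\theta$ as $d\to\infty$, Hoeffding's inequality gives exponential decay.

The first assertion of Corollary 2 follows from (a) and the formula for expected shortfall. A capital injection shifts a target's $Z_i$ to the left, which preserves the conditions of (b) and (c). Hence $\mathbf M^*$ maximizes $P_{\mathbf M}(\boldsymbol\nu)$ for every $\boldsymbol\nu\ge\mathbf 0$. □

### EC.1.5. Proof of Theorem 3

Let $g(u)=\mathsf E(Z+u)^+$. This function is increasing, convex and 1-Lipschitz, and its derivative is Lipschitz. All implied constants below are independent of $n$ and $d$. Note that $I_i\in[0,\bar u]$ and $P_{\mathbf M}=\mathsf EH(I_i)$.

**Step 1: The lower bound in (a).** For a non-target $j$, put $J_j=\sum_{k\ne i}M_{jk}r_k^\circ$. Harris's inequality gives
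$$
\mathsf Er_j^\circ\ge\mathsf E\big[\mathbf 1\{Z_j+\mathsf EJ_j>0\}(Z_j+J_j)\big]\ge g(\mathsf EJ_j).
$$
Rows of the subnetwork sum to at least $\theta-\gamma$. Thus $s=\min_j\mathsf Er_j^\circ$ satisfies $s\ge g((\theta-\gamma)s)$. If $s<\rho$, then $\rho-s\le\theta(\rho-s)+\gamma\rho$. In either case, $(\rho-s)^+=O(1/d)$. By Jensen's inequality,
$$
P_{\mathbf M}\ge H(\theta s)\ge H(\theta\rho)-O(1/d).
$$

**Step 2: The mean loss in a clique.** Label a non-target clique $C=\{1,\dots,d+1\}$ and put $\mu=\mathsf Er_1^C$. Let $\tilde r_j$, $j\ge2$, be its loss rates when bank 1 pays in full. Define
$$
J=\gamma\sum_{j\ge2}\tilde r_j,\qquad \Delta=\gamma\sum_{j\ge2}(r_j^C-\tilde r_j)\ge0.
$$
If $Z_1+J\le0$, uniqueness gives $r_1^C=\Delta=0$. Otherwise $r_1^C=Z_1+J+\Delta$. Since $J$ is independent of $Z_1$,
$$
\mu=\mathsf Eg(J)+\mathsf E\Delta,\qquad \mathsf EJ=\theta\mu-\mathsf E\Delta. \tag{EC.6}
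$$
Subtracting the two clearing equations gives $r_j^C-\tilde r_j\le\gamma/(1-\theta)$. On $\{Z_j>0\}$, it also gives $r_j^C-\tilde r_j\ge\gamma Z_1^+$. Hence
$$
\theta\gamma\,\mathsf P(Z>0)\,\mathsf EZ^+\le\mathsf E\Delta\le\frac{\theta\gamma}{1-\theta}. \tag{EC.7}
$$

The clique matrix has column sums $\theta$, so its clearing map is $(1-\theta)^{-1}$-Lipschitz in the $\ell_1$ norm. The same holds after removing bank 1. Both $J$ and $I^*$ are therefore $\gamma/(1-\theta)$-Lipschitz in each of at most $d+1$ independent shocks.

By the inequality of Efron and Stein (1981), a function of $k$ independent copies of $Z$ that is $c$-Lipschitz in each has variance at most $kc^2\operatorname{Var}Z$. So $\operatorname{Var}J$ and $\operatorname{Var}I^*$ are $O(1/d)$. Taylor's inequality, (EC.6) and (EC.7) now give $\mu\le g(\theta\mu)+O(1/d)$, whence $\mu\le\rho+O(1/d)$.

For a lower bound, put $q=g'(\theta\rho)=\mathsf P(Z+\theta\rho>0)$. The tangent inequality for $g$ and (EC.6) give
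$$
(1-\theta q)(\mu-\rho)\ge(1-q)\,\mathsf E\Delta. \tag{EC.8}
$$

**Step 3: Conclusion.** Extend $H$ from $[0,\bar u]$ to an increasing convex function on $\mathbb R$ by its endpoint tangents. Since $\mathsf EI^*=\theta\mu$, (EC.5) and Taylor's inequality yield
$$
P_{\mathbf M}\le\mathsf EH(I^*)\le H(\theta\mu)+O(\operatorname{Var}I^*)\le H(\theta\rho)+O(1/d).
$$
This completes (a).

Under (b), $q<1$, and convexity gives
$$
P_{\mathbf M^*}\ge H(\theta\rho)+\theta H'(\theta\rho)(\mu-\rho).
$$
The claim follows from (EC.7) and (EC.8).

For (c), after observing the shocks, form a clique from the $d+1$ non-target banks with the largest $Z_j$, and let the target lend at the limit to $d$ of them. As $n\to\infty$, these shocks converge almost surely to $\bar z$. By (4), the resulting $I_i$ converges to $\bar u$. No network gives $I_i>\bar u$, so bounded convergence shows that $\overline P\to H(\bar u)$. □
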